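\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Unreliability of Oscillator Networks\\ with Many Weak Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of pulse-coupled theta neurons in which every oscillator receives its own independent white-noise stimulus, with frequencies and amplitudes in a fixed positive range. Suppose that all couplings are $O(1/K)$, that the total coupling onto each oscillator is bounded, and that each oscillator projects to at least $K$ others with strength of order $1/K$. We prove that for sufficiently large $K$ the network is {\it unreliable}: its largest Lyapunov exponent is positive. The wiring, the signs of the couplings and the size of the network are otherwise arbitrary, and the total coupling may be any fixed positive number, however small. The scale $1/K$ is correct up to a logarithm: for large $K$, networks with at most $K$ inputs per oscillator, each of strength at most $c/(K\log K)$, are reliable. We also prove, for arbitrary couplings, that the response at every site downstream from an unreliable module has an absolutely continuous distribution.
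\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

A driven system is called reliable if its response to a stimulus forgets the state in which the stimulus found it. Lin, Shea-Brown and Young \cite{LSY1,LSY2} asked how this property, measured by the sign of the largest Lyapunov exponent $\lmax$, depends on the architecture of an oscillator network. They proved that $\lmax\le0$ when the connection graph has no cycles. Their evidence that feedback produces unreliability, and that unreliability spreads downstream, was numerical and heuristic. They also asked how far the behavior of a unit in isolation predicts its behavior inside a large network.

This paper treats networks in which every oscillator has many weak connections and a stimulus of its own. Our main result is that {\it all} such networks are unreliable, provided the $K$ connections leaving each oscillator have the mean-field size $1/K$, the total input is bounded, and $K$ is large. No parameter is tuned. Each oscillator on its own contracts at a rate bounded away from zero, and the total coupling can be as small as one likes in comparison.

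The mechanism starts from the fact behind the acyclic theorem: the derivative of a circle diffeomorphism has mean one. By Jensen's inequality, typical perturbations of one oscillator cannot grow. But the mean must be carried by something, and a perturbation is in fact amplified by a factor $x$ with probability about $1/x$. If a unit perturbation is passed to $K$ oscillators with strength $a/K$, the luckiest of them restores it to size about $a$. For small $a$ this is a loss. However, about $a/x$ of them restore it to size $x$, so that every dyadic range of sizes carries the same total, and the number of ranges grows with $K$. When all of these perturbations are passed on to a second generation, the gain exceeds any fixed loss.

Two things stand between this picture and a proof. The oscillators are not independent over the times involved, and the contributions of different paths through the network have signs and may cancel. Sects.~2 and 3 contain the estimates for one oscillator and for the dependence between oscillators. In Sect.~4 we rule out cancellation, using the fact that an oscillator is invisible to the network between its pulses. Sect.~5 constructs the amplifying paths and completes the proof. Sect.~6 shows that reliability returns when the couplings are smaller by a factor of order $\log K$, and Sect.~7 concerns propagation.

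We mention the earlier work closest to ours. Large driven networks of this type were simulated in \cite{LSY3,LLS}. For instantaneous pulses, Teramae and Fukai \cite{TF} used a closure approximation to predict a loss of reliability at couplings of order $K^{-1/2}$, noting that their formula is in general only a lower bound for the exponent. For the model considered here the transition occurs far below that scale. The $1/x$ tail for one oscillator appears in \cite{GP}. The idea that weak coupling turns fluctuations of finite-time exponents into growth comes from physics: see \cite{Da}, the directed polymer picture in \cite{CP}, and the studies of global coupling in \cite{Ta,VLP}, which are reviewed in \cite{AT}. Weak chaos in undriven phase oscillator ensembles is studied in \cite{CGP}. These physical arguments are not rigorous. Phase oscillators with couplings $1/K$ are also a borderline case for the idea, since gain and loss balance at leading order. The proofs of positive exponents for forced systems that we know of rely on strong shear or expansion \cite{WY,BXY,CE}, or on closeness to a conservative system \cite{BBP}. Neither is assumed here. We borrow Sznitman's coupling \cite{Sz} and two ideas from the theory of random Schr\"odinger operators, spectral averaging \cite{We} and fractional moments \cite{AM}. The scale $1/(K\log K)$ is familiar from localization on trees \cite{AAT}.

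\section{Model and results}

\subsection{Driven oscillator networks}

The model is that of \cite{LSY2}, read in the Stratonovich sense as in \cite{LSY1}. The phases $\theta_i\in\mathbb R/\mathbb Z$, $i=1,\dots,N$, satisfy
\begin{equation}\label{model}
d\theta_i=\omega_i\,dt+z(\theta_i)\circ dY_i,\qquad dY_i=I_i\,dt+\eps_i\,dW_i,\qquad I_i=\sum_{j\ne i}a_{ji}\,g(\theta_j).
\end{equation}
Here $z(\theta)=\frac1{2\pi}(1-\cos2\pi\theta)$, and $g\ge0$ is a smooth function of integral one supported in $[-\frac1{10},\frac1{10}]$. {\it Throughout the paper, all $\omega_i$ and $\eps_i$ are positive and the $W_i$ are independent Brownian motions.} A tangent vector evolves by
\begin{equation}\label{var}
v_i(t)=J_i(s,t)v_i(s)+\int_s^tJ_i(u,t)\,z(\theta_i(u))\,\sigma_i(u)\,du,\qquad \sigma_i=\sum_{j\neq i}a_{ji}\,g'(\theta_j)v_j,
\end{equation}
where $J_i(s,t)=\exp\int_s^tz'(\theta_i)\circ dY_i$ is the derivative of the flow of oscillator $i$ with its input frozen. We write $\|v\|=\max_i|v_i|$.

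By Girsanov's theorem, the transition probabilities of (\ref{model}) are equivalent to those of the uncoupled system, which is hypoelliptic and irreducible. There is therefore a unique stationary measure $\mu$, and it has a density. Its conditional measure $\mu_W$ given the past of the stimuli is the {\it sample measure}. The $i$th marginal of $\mu_W$ is the {\it site distribution} at $i$. The network is {\it reliable} if $\lmax<0$ and {\it unreliable} if $\lmax>0$.

The connection graph has an edge $j\to i$ when $a_{ji}\ne0$. By a {\it module} we mean a strongly connected component of this graph. Its {\it fiber exponents} are the Lyapunov exponents of (\ref{var}) with all indices restricted to the module. The fiber exponents of all the modules together form the Lyapunov spectrum of the network \cite[Sect.~3.3]{LSY2}.

\subsection{Statement of results}

Fix $A\ge2$, and let $K$ be an integer. Our hypotheses are as follows.

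\medskip
\noindent{\bf (H1)} For all $i,j$: \ $\omega_i,\eps_i\in[1/A,A]$, \ $|a_{ji}|\le A/K$, \ and $\sum_k|a_{ki}|\le A$.

\smallskip
\noindent{\bf (H2)} For every $j$ there are at least $K$ oscillators $i$ with $|a_{ji}|\ge1/(AK)$.

\begin{theorem}\label{main}
There are $c>0$ and $K_0$, depending only on $A$ and $g$, with the following property. If $K\ge K_0$ and {\rm(H1), (H2)} hold, then for every initial state and every $v(0)\ne0$, almost surely
$$\liminf_{t\to\infty}\frac1t\log\|v(t)\|\ \ge\ \gamma_K:=c\,\frac{\log\log\log K}{\log K}\ >\ 0 .$$
In particular $\lmax\ge\gamma_K$. If {\rm(H1)} holds in the network and {\rm(H2)} holds within one module, then the largest fiber exponent of that module is at least $\gamma_K$.
\end{theorem}

For example, fix any $a\ne0$, any frequency and any stimulus amplitude. The all-to-all network with $a_{ji}=\pm a/N$ is then unreliable for all large $N$ and all choices of signs.

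\begin{theorem}\label{rel}
There are $c>0$ and $K_0$, depending only on $A$ and $g$, with the following property. Suppose $K\ge K_0$, $\omega_i,\eps_i\in[1/A,A]$, every oscillator has at most $K$ inputs, and $|a_{ji}|\le c/(K\log K)$. Then $\lmax\le-c/\log K$.
\end{theorem}

The last theorem needs neither (H1) nor (H2). It proves Observation~3 of \cite{LSY2} for networks in which every site has its own stimulus, however weak.

\begin{theorem}\label{prop}
If a module has a positive fiber exponent, then the site distribution at every site in or downstream from that module is almost surely absolutely continuous.
\end{theorem}

\noindent{\bf Conventions.} Positive constants $c,C$ depend only on $A$ and $g$ and may change from line to line; $C_q$ may also depend on $q$. We write $x\asymp y$ for $cy\le x\le Cy$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. In Sects.~3--6, $K$ is large and $o(1)$ refers to $K\to\infty$, uniformly in the network and its initial state. The proof of the module statement in Theorem~\ref{main} is obtained by restricting the indices in (\ref{var}) to the module throughout, and we do not mention it again.

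\section{A single oscillator}

In this section we drop the index $i$. The input $I$ is any adapted process with $|I|\le A\sup g$.

\subsection{Two changes of coordinates}

Away from $\theta=0$, put $V=-\cot\pi\theta$ and $\xi=v/z(\theta)$. Then
\begin{equation}\label{qif}
dV=\pi\omega(1+V^2)\,dt+dY,\qquad \dot\xi=2\pi\omega V\xi+\sigma .
\end{equation}
With $G(V)=g(\theta)$ we have $g'(\theta)v=G'(V)\xi$. Since $\cot\frac\pi{10}>3$, {\it an oscillator with $|V|\le3$ has no effect on the others, either in (\ref{model}) or in (\ref{var}).}

To pass through $\theta=0$, write $(\psi,\psi_1)=r(\sin\pi\theta,\cos\pi\theta)$, where $r(0)=1$ and
$$d\psi=\pi\omega\psi_1\,dt,\qquad d\psi_1=-\pi\omega\psi\,dt-\psi\,dY .$$
One checks that $\theta$ solves (\ref{model}), that $J(s,t)=r(s)^2/r(t)^2$, and that $J(0,t)^{-1}z(\theta(t))=\psi(t)^2/\pi$. Taking $Y(0)=0$ and $\psi_2=\psi_1+Y\psi$, we obtain the ordinary differential equation
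\begin{equation}\label{ode}
\dot\psi=\pi\omega(\psi_2-Y\psi),\qquad \dot\psi_2=-\pi\omega\psi+\pi\omega Y(\psi_2-Y\psi).
\end{equation}
Thus $\theta$ and $J$ depend continuously on $\theta(0)$, $\omega$ and $Y$, the last in the uniform norm. If $y=1+\sup_{[0,1]}|W|$, the equation for $(\psi,\psi_2/y)$ has coefficients $O(y)$ on $[0,1]$. Hence
\begin{equation}\label{path}
|\log J(s,t)|\le Cy\qquad(0\le s\le t\le1).
\end{equation}
Applying this on successive unit intervals gives, conditionally on the past at any stopping time $s$,
\begin{equation}\label{mom}
\Big\|\sup_{s\le u\le u'\le s+t}J(u,u')^{\pm1}\Big\|_q\le C_qe^{C_qt}.
\end{equation}

\subsection{Slots and invisible shifts}\label{slots}

We call $[n-1,n]$ {\it slot} $n$. Let $h<\frac1{10}$ be a small constant, to be fixed in Sect.~4 in terms of $A$ and $g$. The slot ends with the three intervals
$$T_1=[n-3h,n-2h],\qquad T_2=[n-2h,n-h],\qquad T_3=[n-h,n].$$
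Fix $V_0$ with $G'(V_0)\ne0$.

\begin{definition}
An oscillator {\em listens} in a slot if $|V|\le2$ on $T_1\cup T_2\cup T_3$. It {\em speaks} if
$$|V|\le2\ \text{ on }T_1\cup T_3,\qquad |V|\le|V_0|+2\ \text{ on }T_2,\qquad \int_{T_2}|G'(V)-G'(V_0)|\,dt\le\tfrac2{10}\,h\,|G'(V_0)| .$$
It does so {\em strictly} if these bounds hold with $2$ replaced by $1$.
\end{definition}

In both cases $J(s,t)\asymp1$ for $s,t\in[n-3h,n]$, by (\ref{qif}).

\begin{lemma}\label{steer}
Given the past at time $n-1$, with probability at least $c$ the oscillator strictly listens in slot $n$ and $J^{\pm1}\le C$ throughout the slot. The same holds for speaking. For any $\kappa>0$ we may also require
\begin{equation}\label{small}
\int_{n-1}^nJ(n-1,u)^{-1}z(\theta(u))\,du\le\kappa ,
\end{equation}
with $c$ and $C$ then depending on $\kappa$.
\end{lemma}

\pf For each initial phase and each $\omega$ we exhibit a piecewise smooth $Y$ for which the conditions hold with room to spare. Keep $Y$ constant for an arbitrarily short time, so that $V$ is finite. By (\ref{qif}), $V$ can then be made to follow any smooth path. Since $\dot\psi=-\pi\omega V\psi$, a brief initial stay at a very large value of $V$ makes $\int\psi^2$ as small as we wish. By continuity and compactness, finitely many uniform neighborhoods of such paths $Y$ serve for all initial phases and frequencies. Since $I$ is bounded, each has probability at least $c$ by Girsanov's theorem.
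\epf

We next construct a random modification of the trajectory which preserves its law and changes its derivative in an explicit way. Each slot is declared, before it begins, to be {\it ordinary} or {\it holding}. Fix for each kind a smooth function $\chi$ on the slot, with values in $[0,1]$, which is $0$ up to the start of $T_1$ and $1$ on $T_2$. In an ordinary slot $\chi$ vanishes near the end of $T_3$. In a holding slot it equals $1$ on $T_3$. Put
$$f_\eta=-\frac1{2\pi\omega}\,\frac d{dt}\log(1+\eta\chi),\qquad 0\le\eta\le\eta_0 ,$$
where $\eta_0\le1$ is so small that $|f_\eta|\le1$. The function $f_\eta$ is supported in $T_1\cup T_3$. By (\ref{qif}), replacing $V$ by $V\pm f_\eta$ leaves $J(n-1,n)$ unchanged in an ordinary slot, and multiplies it by $(1+\eta)^{\mp1}$ in a holding slot.

To each oscillator $k$ and slot $n$ attach three independent variables: a fair sign $\varsigma_{k,n}$, a uniform $\upsilon_{k,n}\in[0,1]$, and a uniform $\eta_{k,n}\in[0,\eta_0]$. We generate the first two from the increments in slot $n$ of an auxiliary Brownian motion $W_k'$, and let $\F_t$ be the filtration of all the $W_k$ and $W'_k$. {\it The $\eta_{k,n}$ are independent of $\F_\infty$.} We say that $(k,n)$ is {\it marked} if $\varsigma_{k,n}=+1$ and $\upsilon_{k,n}\le c_0$, where $c_0$ is the constant in the next proof.

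\begin{lemma}\label{shift}
There is a process $\theta^*$, equal to $\theta$ at integer times, with the following properties.

{\rm(a)} Given all variables up to time $n-1$, the processes $\theta^*$ and $\theta$ have the same law on slot $n$.

{\rm(b)} On slot $n$, either $\theta_k^*=\theta_k$ or $V_k^*=V_k\pm f_{\eta_{k,n}}$. The choice depends only on $\theta$ and on the three variables attached to $(k,n)$.

{\rm(c)} If $(k,n)$ is marked and $\theta_k$ listens or speaks in slot $n$, then $V_k^*=V_k+f_{\eta_{k,n}}$, whatever the value of $\eta_{k,n}$.

\noindent The same holds for a single oscillator with a deterministic input.
\end{lemma}

\pf Fix $k$, $n$ and $f=\pm f_\eta$. Call a trajectory admissible for $f$ if $|V_k|\le3$ and $|V_k+f|\le3$ on $T_1\cup T_3$. For such a trajectory, adding $f$ to $V_k$ changes no input. The result solves (\ref{model}) with $W_k$ replaced by $W_k+\int\beta\,dt$ and the other noises unchanged, where
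$$\eps_k\beta=\dot f-\pi\omega_k(2V_kf+f^2).$$
By Girsanov's theorem, the Radon--Nikodym derivative of this shift on admissible trajectories is $\mathcal D_f=\exp(-\int\beta\,dW_k-\frac12\int\beta^2dt)$. Express $dW_k$ through (\ref{qif}), use $2V_k\,dV_k=d(V_k^2)-\eps_k^2dt$, and integrate by parts. Only bounded terms remain, so $\mathcal D_f\ge c_0$ for a constant $c_0\in(0,1)$.

Now apply the Metropolis rule: with $f=\varsigma_{k,n}f_{\eta_{k,n}}$, make the shift if the trajectory is admissible and $\upsilon_{k,n}\le\mathcal D_f$. The shifts by $f$ and $-f$ are inverse to each other and equally likely to be proposed. The rule is therefore reversible and preserves the law of the trajectory. Apply it for each $k$ in turn. A shift of one oscillator does not affect the decision for another.
\epf

Quantities computed along $\theta^*$ carry a star. In particular $v^*$ has the same law as $v$.

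\subsection{Moments of the derivative}

\begin{lemma}\label{one}
Let the input be deterministic, and write $J=J(0,t)$. For every initial phase, every $t>0$ and every $x\in\mathbb R$,
$$\text{\rm(a)}\ \ \E J\asymp1,\qquad\text{\rm(b)}\ \ \E\sqrt J\le Ce^{-ct},\qquad\text{\rm(c)}\ \ \E[J;\ x\le\log J\le x+1]\le C/\sqrt t .$$
\end{lemma}

\pf By (\ref{path}) we may assume $t\ge1$.

(a) Add a constant $b\in[0,b_0]$ to the input on $[0,1]$, indicate this by a superscript, and lift $\theta$ to $\mathbb R$. Let $y$ be as in (\ref{path}). On $\{y\le2\}$, the unperturbed oscillator makes a bounded number of turns in $[0,1]$, by (\ref{ode}). On the same event, for large $b$, the function $\tilde V=V^b-Y^0$ satisfies $d\tilde V/dt\ge c\tilde V^2+b/2$, so each turn takes time $O(b^{-1/2})$. We can thus fix $b_0$ so that $\theta^{b_0}(1)\ge\theta^0(1)+1$ on $\{y\le2\}$.

We have
$$\partial_b\theta^b(t)=J^b(0,t)\,\Upsilon^b,\qquad \Upsilon^b=\frac1\pi\int_0^1(\psi^b)^2du,\qquad e^{-Cy}\le\Upsilon^b\le e^{Cy}.$$
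For the lower bound on $\Upsilon^b$, note that the solution of (\ref{ode}) starts on the unit circle and is $e^{Cy}$-Lipschitz. So on an initial interval of length $e^{-Cy}$, either $|\psi|\ge c/y$ throughout or $|\dot\psi|\ge c$ throughout.

The flow from time $1$ to time $t$ is increasing and commutes with translation by $1$. Hence $\theta^{b_0}(t)-\theta^0(t)$ is at most $e^{Cy}$, and is at least $1$ on $\{y\le2\}$. This gives
$$c\,1_{\{y\le2\}}\le\int_0^{b_0}J^b(0,t)\,db\le e^{Cy}.$$
By the Cameron--Martin formula, $\E J=\E[J^b(0,t)\mathcal D_b]$ with $e^{-Cy}\le\mathcal D_b\le e^{Cy}$. Averaging over $b$ proves (a).

(b), (c) For integers $n\le t$ let $\Psi_n=\E[J(n,t)\mid\theta(n)]$, so that $\Psi_n\asymp1$. Condition on $\theta(n-1)$, make slot $n$ holding, and put $X=J(n-1,n)$ and $X^*=J^*(n-1,n)$. The pairs $(X,\theta(n))$ and $(X^*,\theta(n))$ have the same law. By Lemmas~\ref{steer} and \ref{shift}, with probability at least $c$ we have $X\asymp1$ and $c\le\log(X/X^*)\le1$. By strict concavity,
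$$\E\sqrt{X\Psi_n}=\E\Big[\tfrac{\sqrt X+\sqrt{X^*}}2\sqrt{\Psi_n}\Big]\le\E\sqrt{\tfrac{X+X^*}2\Psi_n}-c\le(1-c)\sqrt{\Psi_{n-1}}.$$
Likewise, if $|u|\le1$ and $\phi$ is a complex function of $\theta(n)$ with $|\phi|\le\Psi_n$, then
$$\big|\E[X^{1+{\rm i}u}\phi]\big|\le\E\Big[\tfrac12\big|X^{1+{\rm i}u}+(X^*)^{1+{\rm i}u}\big|\Psi_n\Big]\le(1-cu^2)\Psi_{n-1}.$$
Backward induction on $n$ gives (b), and also $|\E J^{1+{\rm i}u}|\le Ce^{-cu^2t}$. By Esseen's concentration inequality, the left side of (c) is at most $C\int_{-1}^1|\E J^{1+{\rm i}u}|\,du\le C/\sqrt t$.
\epf

\section{Weak dependence within the network}

This section assumes (H1). We will use twice that $\sum_ja_{jk}^2\le A^2/K$.

\subsection{Decoupling}

Given the state at time $s$, let $\bar\theta_k$ start from $\theta_k(s)$ and be driven by $W_k$ and by the input
$$\bar I_k(t)=\sum_ja_{jk}\,\E[g(\bar\theta_j(t))\mid\F_s].$$
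This system has a unique solution, by the usual fixed point argument \cite{Sz}. Given $\F_s$, the $\bar\theta_k$ are independent and have deterministic inputs. Lemma~\ref{one} therefore applies to their derivatives $\bar J_k$.

\begin{lemma}\label{dec}
For even $q$, conditionally on $\F_s$,
$$\Big\|\sup_{s\le u\le s+t}\Big(|\theta_k(u)-\bar\theta_k(u)|+\Big|\log\frac{J_k(s,u)}{\bar J_k(s,u)}\Big|\Big)\Big\|_q\le C_qK^{-1/2}e^{C_qt}.$$
\end{lemma}

\pf Lift the phases to $\mathbb R$ and put $m(u)=\max_k\|\theta_k(u)-\bar\theta_k(u)\|_q$. The Marcinkiewicz--Zygmund inequality for $\sum_ja_{jk}g(\bar\theta_j)$ gives $\|I_k-\bar I_k\|_q\le Cm+C_qK^{-1/2}$. It\^o's formula then gives $m(u)^q\le C_q\int_s^u(m^q+K^{-q/2})$, so that $m(u)\le C_qK^{-1/2}e^{C_q(u-s)}$. The drift and diffusion coefficients of both differences in the statement obey the same bound in $L^q$. The Burkholder--Davis--Gundy inequality finishes the proof.
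\epf

\subsection{Indirect influence}

Let $C_g=\sup|g'|$, and let $\rho_i(s,t)\geq0$ solve
\begin{equation}\label{rho}
\rho_i(s,t)=\sum_k|a_{ki}|\Big[J_k(s,t)+C_g\int_s^tJ_k(u,t)\rho_k(s,u)\,du\Big].
\end{equation}
Take absolute values in (\ref{var}), use $z\le1$, and compare the resulting Volterra inequality with (\ref{rho}). This gives
\begin{equation}\label{src}
|\sigma_i(t)|\le C_g\,\rho_i(s,t)\|v(s)\| .
\end{equation}
If $v(s)$ is supported on one oscillator $j$, the same comparison, with the output of $j$ regarded as a source term, gives
\begin{equation}\label{ind}
\sum_{k\ne j}|a_{ki}||v_k(t)|\le\frac{AC_g}K\int_s^t\rho_i(u,t)|v_j(u)|\,du .
\end{equation}

\begin{lemma}\label{maj}
There is a constant $C_0$, independent of $q$ and $h$, such that for $q\geq2$:

{\rm(a)} $\|\rho_i(s,t)\|_q\le C_qe^{C_q(t-s)}$;

{\rm(b)} $\|(\rho_i(s,t)-C_0)^+\|_q\le C_qK^{-1/2}$ if $t-s\le1$;

{\rm(c)} $\E\big[\|v(0)\|/\|v(t)\|\big]\le Ce^{Ct}$.
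\end{lemma}

\pf Take $s=0$. In (\ref{rho}), the factor $\rho_k(0,u)$ is $\F_u$-measurable, so (a) follows from (\ref{mom}) and Gronwall's inequality.

For (b), (\ref{path}) bounds $J_k$ on $[0,1]$ by variables $\Xi_k$ which are independent, identically distributed and have all moments. Let $C_1=A\,\E\Xi_k$ and $\bar\rho(t)=C_1e^{C_1C_gt}$, so that $\bar\rho=C_1(1+C_g\int_0^t\bar\rho)$. Subtracting this from (\ref{rho}),
$$(\rho_i(0,t)-\bar\rho(t))^+\le C\Big(\sum_k|a_{ki}|\Xi_k-C_1\Big)^++C_g\sum_k|a_{ki}|\int_0^tJ_k(u,t)(\rho_k(0,u)-\bar\rho(u))^+du .$$
The first term has $L^q$ norm at most $C_qK^{-1/2}$. Gronwall's inequality gives (b) with $C_0=\bar\rho(1)$.

For (c), choose $j$ with $|v_j(0)|=\|v(0)\|$. Let $\varphi(t)$ be row $j$ of the inverse of the fundamental matrix of (\ref{var}). Then $\|v(0)\|\le\|v(t)\|\sum_l|\varphi_l(t)|$, and
$$\varphi_l(t)=J_l(0,t)^{-1}\delta_{jl}-\int_0^tJ_l(u,t)^{-1}g'(\theta_l)\sum_ia_{li}z(\theta_i)\varphi_i\,du .$$
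Since $\sum_l|a_{li}|\le A$, Gronwall's inequality gives $\E\sum_l|\varphi_l(t)|\le Ce^{Ct}$.
\epf

\subsection{Rounds}\label{rounds}

Take $q=400$ and $L=\lfloor\delta\log K\rfloor$. Here $\delta=\delta(A,g)>0$ is so small that the factors $e^{C_qt}$ in (\ref{mom}) and in Lemmas~\ref{dec} and \ref{maj}(a) are at most $K^{1/20}$ for $t\le L+1$.

From now until the end of Sect.~5 we assume (H2) as well. For each $j$, fix $K$ oscillators as in (H2) and call them the {\it targets} of $j$.

A {\it round} starts at time $-1$ from an arbitrary state and a vector with $\|v(-1)\|=1$. Its {\it root} $o$ is an oscillator with $|v_o(-1)|=1$. The slots $L,2L,3L,\dots$ are holding, and all others are ordinary. The interval $[mL,(m+1)L]$ is {\it block} $m$. The decoupled processes $\bar\theta_k$ are started from the true state at time $-1$, and again at the beginning of every block.

Let $\mathcal R$ be the event that the following hold for all integers $n\in[-1,2K]$, whenever $k$ is the root, a target of the root, or a target of such a target.

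\medskip
\noindent(R1) The supremum in Lemma~\ref{dec} is at most $K^{-1/4}$ on slot $0$ and on each block that starts by time $2K$.

\smallskip
\noindent(R2) On $\{n\le s\le t\le n+L+1\}$ we have $J_k^*(s,t)^{\pm1}\le K^{1/10}$ and $\iint\rho_k^*\,ds\,dt\le K^{1/10}$.

\smallskip
\noindent(R3) $\iint_{n\le s\le t\le n+1}(\rho_k^*-C_0)^+ds\,dt\le K^{-1/4}$, and $\int_{-1}^0(\rho_o^*(-1,t)-C_0)^+dt\le K^{-1/4}$.

\medskip
\noindent There are $O(K^3)$ conditions, and by Markov's inequality each fails with probability at most $K^{-19}$. Hence
\begin{equation}\label{reg}
\Prob(\mathcal R^c)\le K^{-10}.
\end{equation}
Under (R1), if $\bar\theta_k$ strictly listens or strictly speaks, then $\theta_k$ listens or speaks.

\section{Routes and the absence of cancellation}

The vector $v(t)$ is a sum of contributions from all paths through the network. We show here that one suitably chosen path gives a lower bound for it.

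\begin{definition}
A {\em route} in a round consists of oscillators $k_0=o,k_1,\dots,k_r$, with $r=1$ or $2$ and each a target of the one before, together with integers $0=n_1<\dots<n_{r+1}\le2K$, such that for $1\le l\le r$:

{\rm(i)} slot $n_l$ is ordinary, and in it $k_{l-1}$ speaks and $k_l$ listens;

{\rm(ii)} $k_l$ listens in every holding slot strictly between $n_l$ and $n_{l+1}$;

{\rm(iii)} the pairs (oscillator, slot) in {\rm(i)} and {\rm(ii)}, called {\em checkpoints}, are marked;

{\rm(iv)} in slot $0$ the root satisfies the bounds of Lemma~\ref{steer} with $\kappa=1/(4C_gC_0)$.

\noindent The route {\em ends} at time $n_{r+1}$, and its {\em weight} is $w=\prod_{l=1}^rK^{-1}J_{k_l}(n_l,n_{l+1})$.
\end{definition}

Routes are defined in terms of $\theta$, while the next proposition concerns $v^*$. This is what allows us to select a route without learning anything about the $\eta$'s.

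\begin{proposition}\label{nocancel}
Let a route be chosen in an $\F_\infty$-measurable way, with weight $w$ and end time $\nu$. There is a random variable $\Delta\ge0$ with $\E[\Delta\mid\F_\infty]\le C(1+\nu/L)$ such that
$$\|v^*(\nu)\|\ge w\,e^{-\Delta}\qquad\text{on }\mathcal R .$$
\end{proposition}

\pf We condition on $\F_\infty$ and proceed in five steps.

\smallskip
{\it Step 1: An affine recursion.} Let $x=(k,n)$ be a checkpoint. Put $\eta=\eta_{k,n}$, $t_0=n-3h$ and $\Phi(u,t)=\exp\int_u^t2\pi\omega_kV_k$. Let $\xi_k$ and $\sigma_k$ refer to $v^*$. Since $V_k^*=V_k+f_\eta$, Eq.~(\ref{qif}) gives
$$(1+\eta\chi(t))\,\xi_k(t)=\Phi(t_0,t)\xi_k(t_0)+\int_{t_0}^t(1+\eta\chi(u))\Phi(u,t)\sigma_k(u)\,du .$$
If $k$ listens in an ordinary slot, define
$$t_x=n,\qquad\zeta_x=\eta,\qquad Q_x=\int_{t_0}^{t_x}\chi(u)\Phi(u,t_x)\sigma_k(u)\,du .$$
For all other checkpoints define
$$t_x=n-2h,\qquad\zeta_x=-\frac\eta{1+\eta},\qquad Q_x=\Phi(t_0,t_x)\xi_k(t_0)+\int_{t_0}^{t_x}(1-\chi(u))\Phi(u,t_x)\sigma_k(u)\,du .$$
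In both cases $k$ has no effect on the network during $[t_0,t_x]$. So $Q_x$, and the coordinates of $v^*(t_x)$ other than the $k$th, do not depend on $\eta$, while
$$\xi_k(t_x)=\xi_k(t_x)\big|_{\eta=0}+\zeta_xQ_x .$$

Order the checkpoints along the route, each speaker before its listener, and append a last element ``end'' with $Q_{\rm end}=v^*_{k_r}(\nu)$. Let $y$ follow $x$. By linearity,
\begin{equation}\label{aff}
Q_y=\alpha_x+\zeta_xQ_x\Gamma_x .
\end{equation}
Here $\alpha_x$ is the value of $Q_y$ at $\eta=0$. The factor $\Gamma_x$ is the value of the functional $Q_y$ on the solution $\hat v$ of the starred variational equation which is started at time $t_x$ with $\xi_k=1$ and all other coordinates zero, and which is set to zero before $t_x$. None of $\alpha_x$, $Q_x$, $\Gamma_x$ depends on $\eta$. This is clear unless $k$ speaks, in which case the shift also acts on $T_3$. But $k$ has no effect on its listener during $T_3$.

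Since $\zeta_x$ has a bounded density, (\ref{aff}) gives $\Prob(|Q_y|<s|Q_x\Gamma_x|)\le Cs$ for all $s>0$, given the other $\eta$'s. So the variable $\Delta_x=\log^+(|Q_x\Gamma_x|/|Q_y|)$, taken to be $0$ when $Q_x\Gamma_x=0$, has mean at most $C$. It remains to bound the first $Q_x$ and all the $\Gamma_x$ from below on $\mathcal R$.

\smallskip
{\it Step 2: The first checkpoint.} For $x=(o,0)$, the definition of $Q_x$ can be rewritten as
$$z(\theta_o(t_x))\,Q_x=J_o(-1,t_x)\Big[v_o(-1)+\int_{-1}^{t_x}(1-\chi)\,J_o(-1,u)^{-1}z(\theta_o)\,\sigma_o\,du\Big].$$
By (\ref{small}), (\ref{src}) and (R3), the integral has modulus at most $C_gC_0\kappa+o(1)\le\frac12$. Hence $|Q_x|\ge c$.

\smallskip
{\it Step 3: Staying on one oscillator.} Let $\hat\sigma$ be the source term of $\hat v$, and let $m=\sup|\hat v_k|$ over $[t_x,n+L]$. By (\ref{ind}) and (R2), $\int|\hat\sigma_k|\le CK^{-9/10}m$ on this interval. Then (\ref{var}) and (R2) give $m\le2K^{1/10}$, and so
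\begin{equation}\label{self}
\int|\hat\sigma_k|\,dt+\sup_t\big|\hat v_k(t)-J_k^*(t_x,t)\hat v_k(t_x)\big|\le CK^{-7/10}.
\end{equation}
This is negligible compared with $J_k^*\ge K^{-1/10}$. Suppose that $y$ lies on the same oscillator, in slot $n'$. Then $n'\le n+L$. All slots strictly between $n$ and $n'$ are ordinary, so $J_k^*$ and $J_k$ agree across them. We conclude that $|\Gamma_x|\ge cJ_k(n,n')$.

\smallskip
{\it Step 4: Crossing an edge.} Now let $k$ speak and $y=(i,n)$. In this step the constants $C$ and $O(\cdot)$ do not depend on $h$. By (\ref{qif}) and (\ref{self}), $\hat\xi_k=1+O(h)+o(1)$ on $T_2$, and $|\hat v_k|\le C$ on $T_2\cup T_3$. The direct part of $\hat\sigma_i$ is $a_{ki}G'(V_k)\hat\xi_k$ on $T_2$ and zero on $T_3$. By (\ref{ind}) and (R3), the rest of $\hat\sigma_i$ has $L^1$ norm at most $C(h^2+K^{-1/4})/K$. For the listener, $\Phi=1+O(h)$ throughout and $\chi=1$ on $T_2$. The definition of speaking now gives
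$$|\Gamma_x|\ge\frac{h\,|G'(V_0)|}{AK}\Big(\frac45-Ch-o(1)\Big)-\frac{C(h^2+K^{-1/4})}K .$$
We fix $h$ so small that, for large $K$, the right side is at least $h|G'(V_0)|/(2AK)$.

\smallskip
{\it Step 5: Conclusion.} There are at most $4+\nu/L$ checkpoints. Multiply the inequalities $|Q_y|\ge e^{-\Delta_x}|Q_x\Gamma_x|$ and take $\Delta=\sum_x(\Delta_x+C)$.
\epf

\section{Existence of heavy routes}

Let $\mathcal A$ be the event that, in slot $0$, the root speaks, is marked and satisfies (iv), and that at least $c_1K$ of its targets listen and are marked. If $c_1<\frac14$ is small enough, then $\Prob(\mathcal A)\ge c$. Indeed, the condition on the root has probability at least $c$ by Lemma~\ref{steer}. The condition on the targets has probability $1-o(1)$, by the same lemma, the independence of the $\bar\theta_k$, and (R1). On $\mathcal A$ we fix a set $S$ of exactly $\lceil c_1K\rceil$ such targets.

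\subsection{Orthogonal martingales}

Let $H_{k,m}$ be the indicator that $\bar\theta_k$ strictly listens, and is marked, in the last slot of block $m$. Put $X_{k,m}=\bar J_k(mL,(m+1)L)H_{k,m}$. Starting from a positive value at some time $s\in L\mathbb Z$, $s\geq0$, define
$$M_k(t)=M_k(mL)\,\frac{\E[X_{k,m}\mid\F_t]}{\E[X_{k,m}\mid\F_{mL}]}\qquad(t\text{ in block }m).$$
These are continuous nonnegative martingales. Within each block they are conditionally independent, so their mutual covariations vanish. Lemmas~\ref{steer} and \ref{one}(a) give, for $t$ in block $m$,
\begin{equation}\label{comp}
M_k(t)\le CM_k(mL)\bar J_k(mL,t),\qquad\text{with $\asymp$ if }t\le(m+1)L-1 .
\end{equation}
By Lemma~\ref{one}(b), and since $L$ is large,
\begin{equation}\label{decay}
\E\sqrt{M_k(s+t)/M_k(s)}\le C^{1+t/L}e^{-2ct}\le Ce^{-ct}.
\end{equation}
Under (R1), $M_k(t)>0$ implies that $k$ listens and is marked in all holding slots in $(s,t]$, and
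\begin{equation}\label{true}
M_k(t)\le C^{1+(t-s)/L}M_k(s)J_k(s,t).
\end{equation}
Thus the dependence between oscillators costs a constant factor per block.

The next lemma says that if we wait until one martingale holds a fixed share of the total, little of the total has been lost.

\begin{lemma}\label{harvest}
Start at most $K^2$ of the $M_k$ at time $s$, and let $Z=\sum_kM_k$. Let $\tau$ be the first time at which $\max_kM_k\ge Z/8$, or $s+K$ if that is earlier. Then, given $\F_s$,
$$\E(\tau-s)\le C\log K,\qquad\E\log^-\frac{\max_kM_k(\tau)}{Z(s)}\le C .$$
\end{lemma}

\pf Take $s=0$ and $Z(0)=1$. Let $w_k=M_k/Z$ and $F=\log Z+\sum_kw_k^2$. Before time $\tau$,
$$\frac{\partial^2F}{\partial M_k^2}=\frac{1-8w_k+6\sum_lw_l^2}{Z^2}\ge0 .$$
The covariations vanish, so $F$ is a local submartingale up to $\tau$. It is bounded above by the martingale $1+Z$. Stopping when $Z$ falls to a level that we then send to $0$, and using Fatou's lemma, we get $\E\log Z(\tau\wedge t)\ge-1$. Since $\E\log^+Z(\tau\wedge t)\le1$, it follows that $\E\log^-Z(\tau\wedge t)\le2$.

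By (\ref{decay}), $\E\sqrt{Z(t)}\le CKe^{-ct}$. Therefore
$$\Prob(\tau\ge t)\le\Prob(Z(t)\ge e^{-ct})+\Prob(Z(\tau\wedge t)<e^{-ct})\le CKe^{-ct/2}+C/t .$$
Integrating over $C\log K\le t\le K$ gives the first claim. For the second, $\max_kM_k(\tau)\ge Z(\tau)/8$ unless $\tau=K$. That event has probability at most $C/K$, and on it $\max_kM_k\ge Z/K^2$.
\epf

\subsection{One generation: bounded loss}

\begin{proposition}\label{hold}
In any round there is an integer stopping time $0\le\nu\le K$ such that
$$\E\nu\le C\log K,\qquad\Prob(\nu\ge L)\ge c,\qquad\E\log^-\|v^*(\nu)\|\le C .$$
\end{proposition}

\pf On $\mathcal A^c$ take $\nu=0$. On $\mathcal A$, start the martingales $M_j(0)=1/|S|$, $j\in S$, and take $\nu=\lceil\tau\rceil$ with $\tau$ as in Lemma~\ref{harvest}. This gives the first bound. Since $\sum_j\E M_j(L)^2\le CK^{-9/10}$, Doob's inequality shows that with probability $1-o(1)$ all the $M_j$ stay small and $Z$ stays near $1$ up to time $L$. This gives the second bound.

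Let $k$ maximize $M_k(\tau)$. On $\mathcal A$ and under (R1), the oscillators $o,k$ form a route ending at $\nu$. By (\ref{true}) its weight is at least $C^{-1-\nu/L}M_k(\tau)J_k(\tau,\nu)$. So the contribution of $\mathcal A\cap\mathcal R$ to $\E\log^-\|v^*(\nu)\|$ is bounded, by Proposition~\ref{nocancel}, Lemma~\ref{harvest} and (\ref{mom}). The contribution of $\mathcal A^c$ is bounded by Lemma~\ref{maj}(c). By the same lemma, $\sum_{0\le n\le K}\log^-\|v^*(n)\|$ has $L^2$ norm at most $CK^2$. So the contribution of $\mathcal R^c$ is $o(1)$, by (\ref{reg}).
\epf

\subsection{Two generations: unbounded gain}

\begin{proposition}\label{gain}
In any round, with probability at least $c$, there is an integer $n\le C\log K$ with $\|v^*(n)\|\ge c\log L$.
\end{proposition}

\pf Condition on $\F_0$, assume that $\mathcal A$ holds, and start $M_j(0)=1/|S|$ for $j\in S$. Put
$$R=\log L,\qquad x_0=L^{-1/50},\qquad D=L^{1/16},\qquad U=\lceil L^{1/4}\rceil .$$
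By (\ref{decay}) there is an integer $B=B(A,g)$ with $\E\sqrt{M_j(BL)}\le K^{-2}$. Let $\tau_j(x)$ be the first time at which $M_j$ reaches $x$. The sums $Z_m=\sum_jM_j(mL\wedge\tau_j(1))$ satisfy $\E Z_m=1$ and, by orthogonality, $\E Z_m^2\le2$.

Let $m<B$ and $j\in S$. A slot $n\in[mL+U,(m+1)L-1]$ is {\it usable} for $j$ if $\tau_j(1)>mL$, if $\bar\theta_j$ strictly speaks and is marked in it, and if
$$x_0\le M_j(mL)\bar J_j(mL,n)\le1 .$$
Let $p_{j,m}$ be the largest value of this product over the usable slots of block $m$, and let $n_{j,m}$ be the first slot that attains it. If no slot is usable, put $p_{j,m}=0$. Call $j$ an {\it emitter} if $p_{j,m}>0$, and let $\Sigma_m=\sum_jp_{j,m}$.

\smallskip
{\it Step 1: Every scale contributes.} We claim that
\begin{equation}\label{mean}
\E\sum_{m<B}\Sigma_m\ge cR .
\end{equation}
Let $x\in[x_0,1]$. Optional stopping and the choice of $B$ give $x\,\Prob(\tau_j(x)\le BL)\ge M_j(0)-K^{-2}$.

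We show next that $\tau_j(x)$ is unlikely to be near the boundary of a block. Let $t=mL-U$ with $1\le m\le B$. By (\ref{comp}) and (\ref{mom}), $\E[M_j(t+2U)^2\mid\F_t]\le e^{CU}M_j(t)^2$. Use the $L^2$ maximal inequality when $M_j(t)<xe^{-(C+1)U}$, and the $L^1$ maximal inequality otherwise. This gives
\begin{align*}
x\,\Prob(t\le\tau_j(x)\le t+2U)&\le e^{-U}M_j(0)+\E\big[M_j(t);\ xe^{-(C+1)U}\le M_j(t)\le x\big]\\
&\le\big(e^{-U}+CU/\sqrt L\big)M_j(0)=o(1)\,M_j(0),
\end{align*}
where the second line uses (\ref{comp}) and Lemma~\ref{one}(c) in block $m-1$. The first line holds also for $t=0$, and its last term is then zero.

So with probability at least $c/(Kx)$, the time $\tau=\tau_j(x)$ lies in some block $m<B$, at distance more than $U$ from both ends. Then $M_j(mL)\bar J_j(mL,\tau)\asymp x$, by (\ref{comp}). Put $n=\lceil\tau\rceil+1$. By (\ref{path}) and Lemma~\ref{steer}, with conditional probability at least $c$, the oscillator $\bar\theta_j$ strictly speaks and is marked in slot $n$, and $\bar J_j(\tau,n)\asymp1$. Hence, for a suitable constant $C_2$,
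$$\Prob\Big(\max_mp_{j,m}\ge x/C_2\Big)\ge\frac c{Kx}\qquad(C_2x_0\le x\le1/C_2).$$
Integrating in $x$ and summing over $j\in S$ proves (\ref{mean}).

\smallskip
{\it Step 2: The emitters speak at well separated times.} Given $\F_{mL}$, the pairs $(p_{j,m},n_{j,m})$ are independent. By (\ref{comp}) and the maximal inequality, and by Lemma~\ref{one}(c), respectively,
$$\Prob(p_{j,m}\ge x\mid\F_{mL})\le\frac{CM_j(mL)}x,\qquad\Prob(n\text{ is usable for }j\mid\F_{mL})\le\frac{CR\,M_j(mL)}{x_0\sqrt U}.$$
Both probabilities vanish if $\tau_j(1)\le mL$. So $\Sigma_m$ has conditional mean at most $CRZ_m$ and conditional variance at most $CZ_m$, and thus $\E\Sigma_m^2\le CR^2$. The expected number of emitters is at most $C/x_0=o(D)$. The expected number of pairs of distinct emitters whose slots are within $D$ of each other is at most
$$\frac{CDR\;\E Z_m^2}{x_0^2\sqrt U}\le CR\,L^{\frac1{16}+\frac1{25}-\frac18}=o(1).$$
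Call block $m$ {\it rich} if $\Sigma_m\ge c_2R$, there are at most $D$ emitters, and their slots are more than $D$ apart. By (\ref{mean}) and the Paley--Zygmund inequality, for a small constant $c_2$ there is a rich block with probability at least $c$.

\smallskip
{\it Step 3: The second generation collects the total.} Whether $m$ is the first rich block is determined by $\F_{mL}$ and by the increments in block $m$ of $W_j,W_j'$ for $j\in S$. Condition on these data, suppose that $m$ is the first rich block, and drop $m$ from $p_{j,m}$ and $n_{j,m}$. The decoupled oscillators outside $S$ are still independent, and their laws are unchanged.

For an emitter $j$ and a target $k\notin S$ of $j$, let $H'_{jk}$ be the indicator that $\bar\theta_k$ strictly listens and is marked in slot $n_j$. Put
$$u_{jk}=K^{-1}p_j\,H'_{jk}\,\bar J_k(n_j,(m+1)L)\,H_{k,m},\qquad u_k=\max_ju_{jk}.$$
Lemmas~\ref{steer} and \ref{one}(a) give $\E u_{jk}\ge cp_j/K$. If $n_j<n_{j'}$, then Lemma~\ref{one}(a),(b) give
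$$\E\min(u_{jk},u_{j'k})\le K^{-1}\E\big[\bar J_k(n_j,n_{j'})^{1/2}\bar J_k(n_{j'},(m+1)L)\big]\le Ce^{-cD}/K .$$
A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Each emitter has at least $K/2$ targets outside $S$. Hence
$$\E\sum_ku_k\ge c\,\Sigma_m-CD^2e^{-cD}\ge cR .$$
The $u_k$ are independent, and $\sum_k\E u_k^2\le CDK^{-9/10}=o(1)$. So $\sum_ku_k\ge cR$ with probability $1-o(1)$.

\smallskip
{\it Step 4: Concentrating it on one oscillator.} Condition on $\F_{(m+1)L}$, and start new martingales from $M_k((m+1)L)=u_k$ for the at most $DK$ oscillators with $u_k>0$. Apply Lemma~\ref{harvest}, Markov's inequality and (\ref{mom}). With probability at least $\frac12$ we have $\tau\le C\log K$, and for some $k$ both $M_k(\tau)\ge cR$ and $J_k(\tau,\lceil\tau\rceil)\ge c$. Let $j$ attain the maximum that defines $u_k$.

Under (R1), the oscillators $o,j,k$ form a route with $n_2=n_j$ and end time $\nu=\lceil\tau\rceil$. Only a bounded number of blocks is involved, so (\ref{true}) gives
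$$K^{-1}J_j(0,n_j)\ge cp_j,\qquad p_jK^{-1}J_k(n_j,\nu)\ge cM_k(\tau).$$
The route thus has weight at least $cR$. By Proposition~\ref{nocancel}, $\Delta\le C$ with conditional probability at least $\frac12$. Together with (\ref{reg}), this completes the proof.
\epf

\subsection{Proof of Theorem~\ref{main}}\label{finish}

Start at time $0$ from any state, with $\|v(0)\|=1$. Since $v^*$ and $v$ have the same law, Proposition~\ref{gain} is a statement about this law. It says that with probability at least $c$, the norm reaches the level $\Lambda=c\log L$ at some integer time before $t_1=C\log K$.

Now run rounds one after another. End each at the time given by Proposition~\ref{hold}, and start the next from the current state and the normalized current vector $v^*$. By Lemma~\ref{shift}(a), this produces one process $(\theta^*,v^*)$ with the law of $(\theta,v)$. At integer times it is Markov with respect to the filtration of all the variables, including the $\eta$'s.

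Each round lasts at least $L$ with conditional probability at least $c$. So the expected number of rounds needed to pass $t_1$ is bounded. If $\nu'$ is the end of the last of these rounds, summing the bounds of Proposition~\ref{hold} gives
$$\E\nu'\le C\log K,\qquad\E\log^-\|v^*(\nu')\|\le C .$$
Let $\nu_1$ be the first integer time before $t_1$ at which $\|v^*\|\ge\Lambda$, and let $\nu_1=\nu'$ if there is none. Then $1\le\nu_1\le3K$, and $\mathcal X_1=\min(\log\|v^*(\nu_1)\|,\log\Lambda)$ satisfies
$$\E\mathcal X_1\ \ge\ c\log\Lambda-C\ \ge\ \gamma_K\,\E\nu_1 .$$
The last inequality holds for large $K$ if the constant in $\gamma_K$ is small, because $\log\Lambda\sim\log\log\log K$. By Lemma~\ref{maj}(c), $\E\mathcal X_1^2\le CK^3$.

Repeat the construction from time $\nu_1$, and so on. We obtain times $0=\nu_0<\nu_1<\cdots$ and variables $\mathcal X_l$ with $\log\|v^*(\nu_l)\|\ge\mathcal X_1+\dots+\mathcal X_l$, such that
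\begin{equation}\label{sub}
\mathcal X_1+\dots+\mathcal X_l-\gamma_K\nu_l
\end{equation}
is a submartingale whose increments have second moments at most $CK^3$. The strong law for martingales gives $\liminf_l\nu_l^{-1}\log\|v^*(\nu_l)\|\ge\gamma_K$ almost surely. The gaps between the $\nu_l$ are bounded. For a fixed network, the oscillation of $\log\|v^*\|$ over a gap has bounded second moment, and so is $o(l)$ almost surely. The theorem follows.
\epf

\section{Reliability at weaker coupling}

We prove Theorem~\ref{rel}. Let $|a_{ji}|\le c_3/(K\log K)$, with $c_3\le1$ to be chosen. Then (H1) holds, and we take $L$ as in Sect.~\ref{rounds}. Let $p=1-C_3/L$.

H\"older's inequality between parts (a) and (b) of Lemma~\ref{one} gives $\E\bar J_k(s,s+t)^p\le Ce^{-c(1-p)t}$. By Lemma~\ref{dec} and (\ref{mom}), for $t\le L$ the same bound holds for $J_k$, given $\F_s$, up to a factor $2$ and an additive $o(1)$. Fix $C_3$ so that the result is at most $1/e$ at $t=L$. Iterating,
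\begin{equation}\label{frac}
\E[J_k(s,t)^p\mid\F_s]\le Ce^{-(t-s)/L}.
\end{equation}

Write $v_i(n+1)=J_i(n,n+1)v_i(n)+\sum_jP_{ij}(n)v_j(n)$, and let $\mathsf a$ be the matrix with entries $\mathsf a_{ij}=|a_{ji}|$. Iterating (\ref{var}) and using (\ref{mom}),
$$\E\big[|P_{ij}(n)|\,\big|\,\F_n\big]\le\bar P_{ij}:=\sum_{\ell\ge1}C^\ell(\mathsf a^\ell)_{ij}.$$
Since $K^{1-p}\le C$, we have $\sum_j\mathsf a_{ij}^p\le Cc_3/\log K$ for large $K$. The function $x^p$ is subadditive, so also $\sum_j\bar P_{ij}^p\le Cc_3/\log K$. Now use variation of constants, subadditivity, (\ref{frac}) and Jensen's inequality. The quantities $m_n=\max_i\E|v_i(n)|^p$ satisfy
$$m_n\le Ce^{-n/L}m_0+\frac{Cc_3}{\log K}\sum_{l<n}e^{-(n-l)/L}m_l .$$
For small $c_3$, Gronwall's inequality gives $m_n\le Ce^{-n/(2L)}m_0$. Hence $\lmax\le-1/(2L)$.
\epf

\section{Propagation downstream}

\subsection{Site distributions}

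We prove Theorem~\ref{prop}. Let $i$ be the site. Delete all oscillators that are neither $i$ nor upstream from $i$; this does not change the site distribution. The remaining network has $\lmax>0$, and $i$ can be reached from each of its oscillators. Constants may now depend on the network, and we take $A$ so large that Sect.~2 applies.

We use the theorem of Ledrappier and Young \cite{LY}: if an ergodic stationary measure of a smooth stochastic flow on a compact manifold has a density and $\lmax>0$, then the sample measures have absolutely continuous conditional measures on unstable manifolds. It therefore suffices to show that, almost everywhere, $d\theta_i$ does not vanish on the unstable subspace $E^u$. This subspace is invariant, and it depends only on the present state and the past noise. By stationarity, it is enough to prove that
\begin{equation}\label{nonzero}
\Prob(v_i(n)=0)\to0\quad\text{as }n\to\infty,\qquad\text{for every initial state and every }v(0)\ne0 .
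\end{equation}

Make all slots holding. Call a slot {\it clean} if every oscillator listens and is marked in it, and the fundamental matrix $P$ of (\ref{var}) across the slot has $P_{kk}\ne0$ for all $k$ and $P_{kj}\ne0$ for all edges $j\to k$.

From any state with all $|V_k|\le2$, the next slot is clean with probability at least $c$. To see this, steer all the $V_k$ quickly to $V_0$, keep them there for a short time $s$, and then steer them quickly to $0$ and keep them there. In the coordinates $\xi$, the matrix $P$ is then close to $e^{s\mathsf H}$, where $\mathsf H_{kj}=a_{jk}G'(V_0)$ for $k\neq j$. The required entries are nonzero for small $s$, and we conclude as in Lemma~\ref{steer}. By the same steering argument, from any state the set where all $|V_k|\le2$ is reached in one slot with probability at least $c$. So, almost surely, there is a run of $N$ consecutive clean slots.

In a clean slot the shifts take place while no oscillator affects another. The starred fundamental matrix is therefore $\mathsf DP$, with $\mathsf D={\rm diag}((1+\eta_k)^{-1})$. For $n$ after the first run,
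$$v_i^*(n)=\langle\varphi,\ \mathsf D_NP_N\cdots\mathsf D_1P_1\,u\rangle ,$$
where $u\ne0$ is the vector at the start of the run and $\varphi$ is row $i$ of the starred fundamental matrix from the end of the run to time $n$. Neither depends on the $\eta$'s of the run.

The diagonal block of that matrix belonging to the module of $i$ is invertible, so $\varphi_l\ne0$ for some $l$ in this module. Choose $k_1$ with $(P_1u)_{k_1}\ne0$. There is a sequence $k_1,\dots,k_N=l$ in which each step follows an edge or stays in place. As a polynomial in the entries of the $\mathsf D_m$, the quantity $v_i^*(n)$ contains the monomial $\prod_m(\mathsf D_m)_{k_mk_m}$ with coefficient
$$\varphi_l\,(P_1u)_{k_1}\prod_{m=2}^N(P_m)_{k_mk_{m-1}}\ne0 .$$
These entries have a joint density given everything else. Hence $v_i^*(n)\ne0$ almost surely once the run has ended, which proves (\ref{nonzero}).
\epf

\subsection{Deep acyclic networks}

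The amplification in Sect.~5 makes no use of cycles, except that they keep the perturbation from leaving the network. It is therefore present in deep feedforward networks too, although these have $\lmax\le0$ by \cite[Theorem 2]{LSY2}.

\begin{proposition}\label{deep}
Let the network consist of layers $0,\dots,d$, with edges only from each layer to the next. Assume {\rm(H1)}, assume {\rm(H2)} for all $j$ outside the last layer, and assume $\sum_i|a_{ji}|\le A$ for all $j$. Fix $K\ge K_0$, and let $v(0)$ be a unit perturbation of one oscillator in layer $0$. Then $\sup_t\|v(t)\|\ge e^{c\gamma_Kd}$ with probability tending to $1$ as $d\to\infty$, uniformly in the network and its initial state.
\end{proposition}

\pf Let each oscillator of the last layer feed its own complete graph of $K+1$ new oscillators, with all new couplings equal to $1/(AK)$ and all new $\omega_i,\eps_i$ equal to $1$. This does not affect the original layers, and the enlarged network satisfies (H1) and (H2).

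Iterating (\ref{var}), the sum of $\E|v_i(t)|$ over the new oscillators is at most $Ce^{Ct}\sum_{\ell>d}(Ct)^\ell/\ell!$. For a small constant $c_4$, this is at most $Ce^{-d}$ when $t\le c_4d$. So with probability tending to $1$, the new coordinates are at most $1$ in modulus at all integer times up to $c_4d$. On the other hand, apply Kolmogorov's maximal inequality to the martingale part of (\ref{sub}). With probability tending to $1$, we have $\|v^*\|\ge e^{c_4\gamma_Kd/2}$ at the last $\nu_l\le c_4d$. This norm must be attained in the original layers.
\epf

\section*{Conclusions}
\addcontentsline{toc}{section}{Conclusions}

For networks (\ref{model}) with an independent stimulus at every site, we have shown the following.

\begin{enumerate}
\item {\it Many weak connections make a network unreliable.} Under (H1) and (H2) with $K$ large, this holds for every wiring and all signs. The reliability of the units in isolation is no guide here, because the sign of $\lmax$ is decided by their rare episodes of expansion.

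\item {\it The transition lies at the scale $1/K$, up to a logarithm.} Consider graphs with $K$ inputs and $K$ outputs per oscillator and couplings $\pm a$, with frequencies and amplitudes in a fixed positive range. For large $K$, the network is reliable if $Ka\le c/\log K$, and unreliable if $Ka$ is any fixed positive number.

\item {\it Unreliability reaches every downstream site}, where the distribution of responses has a density.

\item {\it Deep acyclic networks can amplify perturbations exponentially in their depth}, and do so under the hypotheses of Proposition~\ref{deep}.
\end{enumerate}

These results have limits. The value of $K_0$ produced by the proof is enormous, so Theorem~\ref{main} makes no prediction for networks of the size that are usually simulated. Theorem~\ref{prop} does not say how spread out the site distributions are, and at weak coupling we expect them to be sharply peaked. We have not treated shared stimuli, unstimulated sites, or couplings of order $K^{-1/2}$. The position of the transition within the logarithmic window remains open.

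\end{document}
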